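\documentclass[10pt]{amsart}
\usepackage[english]{babel}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title[Inverse dividend problem]{On the Inverse Optimal Dividend Problem in the Dual Model with Surplus-Dependent Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 49N45, 91G05, 45D05}

\begin{document}

\begin{abstract}
In the dual risk model a company pays costs at a rate $p(x)$, which depends on its surplus $x$, and receives compound Poisson gains with mean $M$ per unit time. For a given gain process we ask which dividend strategies are optimal for some continuous positive $p$, and how much they reveal about $p$. We reduce both questions to one nonlinear equation of Volterra type. Suppose that $p$ is Lipschitz near the origin and that the optimal strategies are known for all discount rates $q\geq q_0>0$. At the levels where retaining the surplus is strictly optimal at rate $q_0$, they determine $p$ uniquely if $p(0)\geq M$, and up to exactly one real parameter if $p(0)<M$. In the latter case, if the strategies are barriers which decrease continuously and strictly in $q$, the consistent cost functions form an ordered half-line. A single value of the value function selects one of them, and all but the largest satisfy $p(0)\leq M/e$. We also give a criterion for a curve of barriers to occur, and a sufficient condition for a family of band strategies to occur.

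\vspace{3mm}

\noindent {\sc Keywords.} Dividends $\star$ dual model $\star$ inverse problem $\star$ barrier strategy $\star$ band strategy $\star$ internal rate of return $\star$ Volterra equation
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intr}

In the dividend problem of De Finetti \cite{Finetti} one starts from a model of the surplus and looks for the strategy with the largest expected present value of payments before ruin. In the Cram\'er--Lundberg model the answer is a band strategy; see Gerber \cite{Gerber} and Azcue and Muler \cite{AM}. For spectrally negative L\'evy processes, Avram et al.\ \cite{APP} and Loeffen \cite{Loeffen} found conditions under which a single barrier is enough.

The dual model describes a company with running expenses and occasional gains. For constant expenses, Avanzi et al.\ \cite{AGS} computed the best barrier, and Bayraktar et al.\ \cite{BKY} proved that no other strategy does better. Moreno-Franco et al.\ \cite{MPS} recently showed that a payoff at a random horizon can create a second threshold. Zhu \cite{Zhu} studied ruin probabilities when the expenses are a function $p$ of the surplus. The dividend problem for such a cost function was treated by Marciniak and Palmowski \cite{MP}. They proved that a barrier is optimal under the condition $p'+q>0$, where $q$ is the discount rate, and conjectured that this fails for general $p$. They also observed numerically that the barrier decreases in $q$, and that two similar cost functions give nearly the same curve of barriers.

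In this paper we study the whole correspondence between cost functions and optimal strategies, for a fixed gain process with mean $M$ per unit time. There are two questions. Which strategies can be optimal? When do two cost functions lead to the same strategies?

As a preliminary step we show that one function $\rho_p$ solves the problem for all discount rates: it is optimal to pay dividends at the level $x$ when $\rho_p(x)\leq q$ (Theorem \ref{T:index}). Our main results concern the map $p\mapsto\rho_p$. We assume that the strategies are observed for $q\geq q_0>0$, and we compare cost functions on the set $\{\rho_p>q_0\}$. Elsewhere the strategies only bound $p$ from below.

\begin{itemize}
\item If $p$ is Lipschitz near zero, the strategies determine it uniquely when $p(0)\geq M$, and up to exactly one parameter when $p(0)<M$ (Theorem \ref{T:general}). No assumption is made on the number of bands.
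\item Suppose that $p(0)<M$ and that the optimal strategies are barriers $\beta(q)$ decreasing continuously and strictly to zero. Then the consistent cost functions form a strictly ordered half-line. The value of the company at the barrier $\beta(q_0)$ runs once through an interval $[v_*,M/q_0)$. The largest cost function starts at or above $M/e$, and all the others start from a common value at or below $M/e$ (Theorem \ref{T:family}).
\item Such a curve of barriers can occur only if $q\beta(q)$ has a limit $\kappa\leq M/e$ at infinity. If $\kappa>0$, it occurs exactly when a certain monotone equation has a subsolution, and in particular when $(\lambda+q)\beta(q)\leq M/e$ for $q\geq q_0$, where $\lambda$ is the intensity of gains (Theorem \ref{T:range}).
\item Subject to an explicit bound on its size and a condition at the origin, the function $\max\{\rho_p,q_0\}$ can be any continuous function equal to $q_0$ outside a bounded set (Theorem \ref{T:any}). The conjecture of \cite{MP} is a by-product.
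\end{itemize}

The closest inverse results that we know concern optimal stopping of diffusions. Hobson and Klimmek \cite{HK} construct a diffusion from a family of stopping values, and Klimmek \cite{Klimmek} uses values together with indifference levels. Kruse and Strack \cite{KS} recover a time-dependent additive payoff from a stopping boundary, up to a constant. In our problem only the strategies are observed and the unknown function enters the dynamics, so the equation for it is nonlinear. The free parameter comes from a singularity of this equation at zero surplus.

Several ideas are borrowed. Encoding nested optimal policies by an index is due to Whittle \cite{Whittle}, and the uniqueness of $\rho_p(x)$ is in the spirit of Arrow and Levhari \cite{AL}. Our Verification Theorem follows a principle found in Ni\~no-Mora \cite{NM} and in \cite{KS}: indifference along a monotone family of policies implies optimality. Near zero, our linearized equation is asymptotically a cordial Volterra equation in the sense of Vainikko \cite{Vainikko}. The proofs below do not use results from these papers.

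Section \ref{sec:dual} describes the model and Section \ref{sec:irr} introduces $\rho_p$. The main results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. All proofs are collected in Section \ref{sec:proofs}.

\section{The Dual Model}\label{sec:dual}

Gains $C_1,C_2,\dots$ are positive, independent and have a common law $F$ with finite mean. They arrive according to an independent Poisson process $N$ with intensity $\lambda>0$. The pair $(\lambda,F)$ is fixed throughout, and
\[
M:=\lambda\E C_1 .
\]
A \emph{cost function} is a continuous map $p:[0,\infty)\to(0,\infty)$. An admissible strategy $\pi$ consists of adapted c\`adl\`ag processes $L^\pi$ and $X^\pi\geq0$, with $L^\pi$ nondecreasing and $L^\pi_{0-}=0$, such that
\[
X^\pi_t=x-\int_0^tp(X^\pi_s)\,ds+\sum_{k=1}^{N(t)}C_k-L^\pi_t
\]
up to the ruin time $\sigma:=\inf\{t\geq0:X^\pi_t=0\}$. A gain may be paid out at the moment it arrives. For a discount rate $q>0$ we put
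\[
v_\pi(x):=\E_x\int_{[0,\sigma]}e^{-qt}\,dL^\pi_t,\qquad v(x):=\sup_\pi v_\pi(x).
\]
A strategy is \emph{optimal} if it attains $v(x)$ for every $x\geq 0$.

For a bounded open set $B\subset(0,\infty)$, the \emph{band strategy} $\pi_B$ pays nothing in $B$ and crosses the other levels instantly by paying dividends. To be precise, let
\[
T_B(x):=\int_{B\cap(0,x)}\frac{dy}{p(y)},\qquad \xi(u):=\min\{y\geq0:T_B(y)\geq u\}.
\]
Starting from $x$, and until ruin or the next gain, the surplus is $X_t=\xi(T_B(x)-t)$. The costs paid by time $t$ are then $|(X_t,x]\cap B|$ and the dividends are $|(X_t,x]\setminus B|$, where $|\cdot|$ is Lebesgue measure. After each gain the construction starts again. For $B=(0,\beta)$ we get the barrier strategy $\pi_\beta$, whose value is denoted by $v_\beta$.

\section{The Internal Rate of Return}\label{sec:irr}

Define
\[
Jm(x):=\lambda\int_0^\infty m(x+z)\,dF(z),\qquad \cH_qm:=Jm-(\lambda+q)m .
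\]
The generator $\cA$ of the uncontrolled surplus satisfies $(\cA-q)m=\cH_qm-pm'$. With $r=1/p$, the Hamilton--Jacobi--Bellman equation $\max\{(\cA-q)V,1-V'\}=0$ therefore becomes
\begin{equation}\label{hjb}
V'=\max\{1,\;r\,\cH_qV\},\qquad V(0)=0 .
\end{equation}
We use this equation for every locally integrable $r\geq0$ on $[0,\infty)$. Levels where $r=0$ are levels at which payment is compulsory. By Lemma \ref{L:bounds} below, \eqref{hjb} has exactly one locally absolutely continuous solution for which $V(x)-x$ is bounded. We denote it by $V[q,r]$ and put
\[
h[q,r]:=\cH_qV[q,r].
\]
One can read $h[q,r](x)$ as the largest cost rate that shareholders would accept in order to keep the surplus at the level $x$.

\begin{theorem}\label{T:index}
Let $p$ be a cost function. For every $q>0$ we have $v=V[q,1/p]\in C^1[0,\infty)$. There is a continuous function $\rho_p:(0,\infty)\to[0,\infty)$, vanishing at infinity, such that
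\begin{equation}\label{sign}
\operatorname{sgn}\big(h[q,1/p](x)-p(x)\big)=\operatorname{sgn}\big(\rho_p(x)-q\big)\qquad\text{for all }x,q>0 .
\end{equation}
The band strategy $\pi_B$ is optimal at rate $q$ if and only if
$\{\rho_p>q\}\subset B\subset\{\rho_p\geq q\}$ up to Lebesgue null sets.
\end{theorem}

We call $\rho_p(x)$ the \emph{internal rate of return} of the level $x$. Theorem \ref{T:index} shows in particular that the dividend region grows with $q$, as was observed for barriers in \cite[Section 5]{MP}.

Fix $q_0>0$. A \emph{dividend rule} is a continuous function $\rho:(0,\infty)\to[q_0,\infty)$ for which
\[
B:=\{\rho>q_0\}
\]
is bounded. A cost function $p$ \emph{generates} $\rho$ if $\pi_{\{\rho>q\}}$ is optimal at rate $q$ for every $q\geq q_0$. Since an open null set is empty, Theorem \ref{T:index} shows that this is equivalent to $\max\{\rho_p,q_0\}=\rho$. We write $\cP(\rho)$ for the set of restrictions to $B$ of the cost functions which generate $\rho$. The inverse problem is to describe $\cP(\rho)$.

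\section{The Inverse Dividend Problem}\label{sec:main}

\subsection{The reconstruction equation}

Let $p$ be a positive Borel function on $B$ with $\int_B1/p<\infty$. For $q\geq q_0$ put
\[
V_q:=V\big[q,\I_{\{\rho>q\}}/p\big],\qquad h_q:=\cH_qV_q,\qquad \Phi[p](x):=h_{\rho(x)}(x).
\]
We say that $p$ is a \emph{solution} if
\begin{equation}\label{E}
p(x)=\Phi[p](x)\qquad\text{for all }x\in B,
\end{equation}
and a \emph{subsolution} if $p\leq\Phi[p]$ on $B$. Positivity of $p$ and integrability of $1/p$ are part of both definitions. The right-hand side of \eqref{E} involves $p$ only at levels $y$ with $\rho(y)>\rho(x)$. Thus \eqref{E} is a Volterra equation in the order given by $\rho$.

Equation \eqref{E} asks for indifference at a single discount rate for each level. The next theorem shows that the inequalities at all other rates follow.

\begin{theorem}\label{T:verif} \textit{(Verification Theorem)}
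Let $\rho:(0,\infty)\to[q_0,\infty)$ be a Borel function for which $B=\{\rho>q_0\}$ is bounded.

(i) If $p$ is a solution of \eqref{E}, then $h_q(x)$ is continuous in $(q,x)\in[q_0,\infty)\times[0,\infty)$, and strictly decreasing in $q$ for every $x>0$.

(ii) If $\rho$ is a dividend rule, then a cost function $p$ generates $\rho$ if and only if it solves \eqref{E} and $p\geq h_{q_0}$ on $(0,\infty)\setminus B$.
\end{theorem}

\begin{remark}\label{R:extend}\rm
Let $\rho$ be a dividend rule such that $B$ contains an interval $(0,\delta)$. Let $p\geq c>0$ be a solution with a finite limit at zero. By Theorem \ref{T:verif}, $\max\{c,h_{\rho(x)}(x)\}$ defines a cost function which extends $p$ and generates $\rho$. Hence $p\in\cP(\rho)$.
\end{remark}

The same proof gives a test for the optimality of barriers with no condition on $p'$.

\begin{corollary}\label{C:smooth}
Let $p$ be a cost function and let $\beta$ be a decreasing bijection of $(0,\infty)$. Then $\pi_{\beta(q)}$ is optimal at rate $q$ for every $q>0$ if and only if $v_{\beta(q)}'(\beta(q)-)=1$ at rate $q$ for every $q>0$.
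\end{corollary}

\subsection{Barrier Strategies}

A \emph{barrier curve} is a continuous, strictly decreasing function $\beta:[q_0,\infty)\to(0,\infty)$ which vanishes at infinity. Put $b:=\beta(q_0)$. We identify $\beta$ with the dividend rule $\rho$ equal to $\beta^{-1}$ on $(0,b]$ and to $q_0$ on $[b,\infty)$. Thus $p$ generates $\beta$ if $\pi_{\beta(q)}$ is optimal at every rate $q\geq q_0$.

\begin{theorem}\label{T:range}
Let $\beta$ be a barrier curve.

(i) If a cost function $p$ generates $\beta$, then
\begin{equation}\label{kappa}
\kappa:=\lim_{q\to\infty}q\beta(q)=p(0)\log\frac{M}{p(0)}\in\Big[0,\frac Me\Big].
\end{equation}

(ii) Suppose that $q\beta(q)$ has a finite positive limit. Then some cost function generates $\beta$ if and only if \eqref{E} has a subsolution. This is the case if $(\lambda+q)\beta(q)\leq M/e$ for all $q\geq q_0$. It is also the case if $\beta$ lies below a barrier curve generated by some cost function.
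\end{theorem}

For $0<\kappa\leq M/e$, let $p_-\leq M/e\leq p_+$ be the roots of $u\log(M/u)=\kappa$. We call $\int_0^bdx/p(x)$ the \emph{runway} of $p$. It is the time needed to go from $b$ to ruin if no gain arrives.

\begin{theorem}\label{T:family}
Suppose that the barrier curve $\beta$ is generated by a cost function whose value at zero is less than $M$. Then there is $\tau_*>0$ with the following properties.

(i) The runway is a bijection from $\cP(\beta)$ onto $[\tau_*,\infty)$. Denote by $p_\tau$ the element with runway $\tau$, extended continuously to $[0,b]$.

(ii) If $\tau<\tau'$, then $p_\tau>p_{\tau'}$ on $(0,b]$.

(iii) We have $p_{\tau_*}(0)=p_+$, and $p_\tau(0)=p_-$ for all $\tau>\tau_*$. If $\tau\neq\tau'$ and $p_\tau(0)=p_{\tau'}(0)$, then
\[
|p_\tau(x)-p_{\tau'}(x)|=x^{\log(M/p_-)-1+o(1)}\qquad\text{as }x\downarrow0 .
\]

(iv) For every rate $q\geq q_0$ and every $x>0$, the value $v(x)$ is continuous and strictly increasing in $\tau$. At rate $q_0$, the value $v(b)$ tends to $M/q_0$ as $\tau\to\infty$.
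\end{theorem}

So the barriers give an attained lower bound for the value $v(b)$ at rate $q_0$. They give no upper bound beyond the present value $M/q_0$ of all future gains. One observed value removes the ambiguity. Observing all discount rates need not remove it, as the next result shows.

\begin{corollary}\label{C:all}
Let $p<M$ be a nondecreasing cost function with $p(0)<M/e$. Then $\rho_p$ is a decreasing bijection of $(0,\infty)$. There is a continuum of cost functions on $[0,\infty)$ with the same optimal barrier as $p$ for every $q>0$. Exactly one of them exceeds $M/e$ at zero.
\end{corollary}

\subsection{Band Strategies}

We now allow rules of any shape.

\begin{theorem}\label{T:general}
Let the cost function $p$ be Lipschitz in a neighbourhood of zero, and let $\rho=\max\{\rho_p,q_0\}$.

(i) If $p(0)\geq M$, then the restriction of $p$ is the only element of $\cP(\rho)$.

(ii) If $p(0)<M$, then there are $b_1,\tau_*>0$ such that $\hat p\mapsto\int_0^{b_1}dx/\hat p(x)$ is a bijection from $\cP(\rho)$ onto a nonempty, relatively open subset of $[\tau_*,\infty)$.

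(iii) In case (ii), define $p_-$ with $\kappa=p(0)\log(M/p(0))$. If $\log(M/p_-)\notin\{2,3,\dots\}$, then at most two elements of $\cP(\rho)$ are $C^\infty$ on some interval $[0,\delta]$.
\end{theorem}

\begin{theorem}\label{T:any}
Let $\rho$ be a dividend rule with $B\subset(0,b)$. Suppose that $\rho$ is strictly decreasing near zero, that $x\rho(x)$ has a positive limit at zero, and that
\[
x\rho(x)\leq\frac M4\,e^{-2\lambda b/M}\qquad\text{for }x\in B .
\]
Then $\rho$ is generated by a cost function $p\geq M/2$ with $p(0)<M$.
\end{theorem}

\section{Examples}\label{sec:examples}

\textit{Example 1.} Take the constant cost $p=M/4$. Then $\kappa=(M/2)\log2$ and $p_+=M/2$. By Corollary \ref{C:all}, there is a company whose cost at zero surplus is twice as large and whose optimal barrier is the same at every discount rate. This holds for every gain law.

The corollary also applies to $p_1(x)=2\big(2-(1+x)^{-1}\big)$ with $\lambda=0.1$ and $\E C_1=100$, taken from \cite[Example 1]{MP}. Here $M=10$, $p_1(0)=2$ and $\kappa=2\log5$. The largest cost function with the same barriers starts from $p_+\approx5.67$.

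\medskip

\textit{Example 2.} Consider the curve $\beta(q)=\kappa/(\lambda+q)$ with $\kappa>0$. By Theorem \ref{T:range}, it is generated by some cost function if and only if $\kappa\leq M/e$, whatever $q_0$ and the shape of $F$. So the constant $M/e$ is sharp in both parts of that theorem.

\medskip

\textit{Example 3.} Fix $q>0$, put $q_0=q/2$, and choose $b>0$ with $8qb\leq Me^{-2\lambda b/M}$. Let $\rho(x)=qb/(2x)$ on $(0,b/4]$ and $\rho=q_0$ on $[b,\infty)$. Join these pieces continuously, with values in $[q_0,2q]$, so that $\rho-q$ changes sign infinitely often. Theorem \ref{T:any} gives a cost function with $p(0)<M$ which generates $\rho$. By Theorem \ref{T:index}, every optimal band strategy at rate $q$ has infinitely many bands.

By Theorem \ref{T:verif}(ii) we may raise $p$ beyond $b$ so that it exceeds $M$ somewhere. By Lemma \ref{L:comp}(iii), a close enough $C^\infty$ approximation keeps any given finite number of sign changes in \eqref{sign}. Hence it can be chosen so that no barrier is optimal. On the other hand, by \eqref{band} and Lemma \ref{L:lin}(i),
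\[
v_\beta'(\beta-)=\big(M-qv_\beta(\beta)\big)/p(\beta)
\]
is continuous in $\beta$. It exceeds $1$ near zero and is less than $1$ where $p>M$. So the candidate $\beta^*=\inf\{\beta:v_\beta'(\beta-)=1\}$ is positive and finite, but it is not optimal. This is the situation conjectured in \cite[Remark 10]{MP}.

\section{Appendix}\label{sec:proofs}

\subsection{Additional facts}

Differential equations are understood almost everywhere, for locally absolutely continuous functions.

\begin{lemma}\label{L:lin}
Let $q>0$. Let $a\geq0$ and $s$ be integrable on $(0,\infty)$, with $a=0$ outside $[0,b]$, and let $f$ be continuous on $[0,\infty)$. The equation
\begin{equation}\label{lin}
g'=a(\cH_qg+f)+s,\qquad g(0)=0,
\end{equation}
has exactly one bounded solution. With $K(y,x):=\exp\big(-(\lambda+q)\int_y^xa\big)$ it satisfies
\begin{equation}\label{rep}
g(x)=\int_0^xK(y,x)\big[a(Jg+f)+s\big](y)\,dy .
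\end{equation}

(i) We have $q\|g\|_\infty\leq\sup_{[0,b]}|f|+(\lambda+q)\|s\|_1$.

(ii) If $f=0$ and $s\geq0$, then $g(x)\geq\int_0^xK(y,x)s(y)\,dy$.

(iii) If $s=0$ and $f$ is nonnegative and nondecreasing, then $g$ is nondecreasing and $\cH_qg+f\geq K(0,\cdot)f$.
\end{lemma}

\begin{proof}
Equations \eqref{lin} and \eqref{rep} are equivalent. Since
\begin{equation}\label{mass}
(\lambda+q)\int_0^xK(y,x)a(y)\,dy=1-K(0,x),
\end{equation}
the right-hand side of \eqref{rep} is a contraction on bounded continuous functions, with constant $\lambda/(\lambda+q)$. This gives existence, uniqueness and (i). Let $g_n$ be the iterates, starting from $g_0=0$. In case (ii) they are nonnegative, which proves (ii).

In case (iii), suppose that $g_n$ is nonnegative and nondecreasing. Then so is $Jg_n+f$, and \eqref{mass} gives
\[
Jg_n+f-(\lambda+q)g_{n+1}\geq K(0,\cdot)(Jg_n+f)\geq K(0,\cdot)f .
\]
The left-hand side multiplied by $a$ is $g_{n+1}'$, so $g_{n+1}$ is nondecreasing. Now let $n\to\infty$.
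\end{proof}

\begin{lemma}\label{L:bounds}
Let $q>0$ and let $r\geq0$ be locally integrable. Equation \eqref{hjb} has exactly one solution $V$ with $V(x)-x$ bounded, and $x\leq V(x)\leq x+M/q$. Put $h=\cH_qV$ and $T(x)=\int_0^xr$.

(i) We have $M-qV\leq h\leq M-qV+\lambda M/q$. If $r=0$ on $(x,\infty)$, then $h(x)=M-qV(x)$.

(ii) We have $M-qV\leq Me^{-qT}$.

(iii) If $rh\geq1$ a.e.\ on $(0,x)$, then $h(x)\geq Me^{-(\lambda+q)T(x)}$.

(iv) If $r\leq\I_{(0,b)}/c$ with $0<c\leq M$, then $V(x)\leq x(M/c)e^{\lambda b/c}$.
\end{lemma}

\begin{proof}
The operator $\cH_q$ maps the identity function to $M-qx$. For continuous $W$ with $0\leq W\leq M/q$, let $U$ solve the ordinary differential equation
\[
U'=\Big(r\big[JW+M-qx-(\lambda+q)U\big]-1\Big)^+,\qquad U(0)=0 .
\]
Its right-hand side is Lipschitz in $U$ with a locally integrable constant, and vanishes for $U\geq M/q$. Hence $0\leq U\leq M/q$. For two inputs we have
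\[
(U_1-U_2)'=a\big[J(W_1-W_2)-(\lambda+q)(U_1-U_2)\big]
\]
with some $0\leq a\leq r$. By \eqref{mass}, $W\mapsto U$ is a contraction. Its fixed point gives $V=x+U$, and the same estimate gives uniqueness.

Part (i) follows from $h(x)=M-qV(x)+\lambda\int(U(x+z)-U(x))\,dF(z)$, since $U$ is nondecreasing. By (i), $V'\geq r(M-qV)$. Hence $e^{qT}(M-qV)$ is nonincreasing, which is (ii).

In case (iii) we have $V'=r(JV-(\lambda+q)V)$ on $(0,x)$. As $JV$ is nondecreasing, \eqref{mass} gives $h(x)\geq JV(x)e^{-(\lambda+q)T(x)}$. It remains to note that $JV\geq M$.

In case (iv), for $x\leq b$ we have $h(x)\leq M+\lambda\int_x^bV'$. Thus $V'(x)\leq M/c+(\lambda/c)\int_x^bV'$, and Gronwall's inequality applies.
\end{proof}

\begin{lemma}\label{L:comp}
(i) For $x>0$, $h[q,r](x)$ is strictly decreasing in $q$.

(ii) If $r\geq\hat r$, then $V[q,r]\geq V[q,\hat r]$.

(iii) Let $I\subset(0,\infty)$ be a compact interval, $b_I:=\max_{q\in I}M(\lambda+q)/q^2$ and $b>0$. There is a constant $k$, independent of $r$ and $\hat r$, such that for $q,q'\in I$ we have on $[0,b]$
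\[
\big|V[q,r]-V[q',\hat r]\big|+\big|h[q,r]-h[q',\hat r]\big|\leq k\Big(|q-q'|+\int_0^{b_I}|r-\hat r|\Big).
\]
\end{lemma}

\begin{proof}
Lemma \ref{L:bounds}(i) gives
\begin{equation}\label{hup}
h[q,r](x)\leq M(1+\lambda/q)-qx .
\end{equation}
So for rates in $I$ all the functions $V$ have slope $1$ beyond $b_I$.

Let $q<q'$, $g=V[q,r]-V[q',r]$ and $f=(q'-q)V[q',r]$. Then $h[q,r]-h[q',r]=\cH_qg+f$. Hence $g$ solves \eqref{lin} with $s=0$ and some $0\leq a\leq r\I_{[0,b_I]}$. Lemma \ref{L:lin}(iii) gives (i).

Next let $g=V[q,r]-V[q,\hat r]$ and $\hat h=h[q,\hat r]$. Then $g$ solves \eqref{lin} with $f=0$, some $0\leq a\leq r\I_{[0,b_I]}$, and
\[
s=\max\{1,r\hat h\}-\max\{1,\hat r\hat h\}.
\]
We have $|s|\leq|r-\hat r|\hat h^+$, and $s\geq0$ if $r\geq\hat r$. Lemma \ref{L:lin}(ii) gives (ii). Lemma \ref{L:lin}(i), applied to both differences, gives (iii).
\end{proof}

The next lemma shows that \eqref{E} is well posed on every bounded range of rates.

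\begin{lemma}\label{L:cont}
Let $\rho$ be a dividend rule, $q_1\geq q_0$, $B_1=\{\rho>q_1\}$ and $c>0$. Every positive Borel function $p$ on $B_1$ with integrable reciprocal has exactly one Borel extension to $B$ such that
\begin{equation}\label{trunc}
p=\max\{c,\Phi[p]\}\qquad\text{on }B\setminus B_1 .
\end{equation}
The extension is the uniform limit of the successive approximations started from any constant not less than $c$. For two such extensions,
\[
\sup_{B\setminus B_1}|p-\hat p|\leq k\int_{B_1}|1/p-1/\hat p|,
\]
where $k$ does not depend on $p$ and $\hat p$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:comp}(iii), $h_q(x)$ is right-continuous in $q$, so $\Phi[p]$ is Borel. It is bounded above by \eqref{hup}. If $p,\hat p\geq c$ on $B\setminus B_1$, the same lemma gives, for $x\in B\setminus B_1$,
\[
\big|\Phi[p](x)-\Phi[\hat p](x)\big|\leq k_1\int_{B_1}|1/p-1/\hat p|+\frac{k_1}{c^2}\int_{\{\rho(x)<\rho\leq q_1\}}|p-\hat p| .
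\]
The set $\{y\in B^n:\rho(y_1)<\dots<\rho(y_n)\}$ has volume at most $|B|^n/n!$, since its images under permutations are disjoint. So the $n$-th power of the last integral operator has norm at most $(k_1|B|/c^2)^n/n!$ on bounded functions. All the claims follow by iterating the inequality.
\end{proof}

\subsection{Proof of Theorem \ref{T:index}}

Put $r=1/p$, $V=V[q,r]$ and $h=\cH_qV$. Since $r$ and $h$ are continuous, $V\in C^1$. By \eqref{hup}, $V'$ is bounded. Moreover $V'\geq1$ and $(\cA-q)V=h-pV'\leq0$. For any admissible strategy, the change of variables formula for processes of finite variation now gives
\[
e^{-q(t\wedge\sigma)}V(X^\pi_{t\wedge\sigma})+\int_{[0,t\wedge\sigma]}e^{-qs}\,dL^\pi_s\leq V(x)+Y_t .
\]
Here $Y$ is the compensated sum of the discounted increments of $V$ caused by gains up to ruin. It is a martingale because $V$ is Lipschitz and $\E C_1<\infty$. Taking expectations and letting $t\to\infty$ gives $v\leq V$, as in \cite[Theorem 4]{MP}.

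Let $w=v_{\pi_B}$. Then $x-\sup(B\cup\{0\})\leq w(x)\leq V(x)$, so $w(x)-x$ is bounded. In the absence of gains, the level $y$ is passed at time $T_B(x)-T_B(y)$. Conditioning on the first gain, we obtain
\[
w(x)=\int_0^xe^{-(\lambda+q)(T_B(x)-T_B(y))}\big[\I_{B^c}+\I_B\,r\,Jw\big](y)\,dy,
\]
that is,
\begin{equation}\label{band}
w'=1+\I_B\,r\,(\cH_qw-p),\qquad w(0)=0 .
\end{equation}
Therefore $g=V-w$ solves \eqref{lin} with $a=r\I_B$, $f=0$ and
\[
s=\I_{B^c}(rh-1)^++\I_B(1-rh)^+\geq0 .
\]
By Lemma \ref{L:lin}, $w=V$ if and only if $s=0$ a.e. This means that $\{h>p\}\subset B\subset\{h\geq p\}$ up to null sets. Taking $B=\{x>0:h(x)>p(x)\}$ shows that $v=V$.

For $x>0$, the function $q\mapsto h[q,r](x)$ is continuous and strictly decreasing by Lemma \ref{L:comp}. It tends to $-\infty$ by \eqref{hup}. Let $\rho_p(x)$ be the rate at which it equals $p(x)$, or $0$ if there is none. Then \eqref{sign} holds. The sets $\{\rho_p>q\}$ and $\{\rho_p<q\}$ are open for all $q>0$, so $\rho_p$ is continuous. It vanishes at infinity by \eqref{hup}. \qed

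\subsection{Proof of the Verification Theorem \ref{T:verif} and of Corollary \ref{C:smooth}}

(i) Put $r=1/p$ on $B$ and $r=0$ elsewhere. Then
\[
V_q'=1+\I_{\{\rho>q\}}\,r\,(h_q-p)^+ .
\]
Fix a compact interval $I\subset[q_0,\infty)$ and $b$ with $B\subset(0,b)$. Let $q<q'$ be in $I$ and let $g=V_q-V_{q'}$. By \eqref{E}, $h_{q'}=p$ on $\{\rho=q'\}$. Hence
\[
g'=r\big[(h_q-p)^+-(h_{q'}-p)^+\big]\qquad\text{on all of }\{\rho\geq q'\}.
\]
It follows that $g$ solves \eqref{lin} with some $0\leq a\leq r$ and
\[
f=(q'-q)V_{q'},\qquad s(y)=\I_{\{q<\rho(y)<q'\}}\,r(y)\big(h_q(y)-h_{\rho(y)}(y)\big)^+ .
\]
Define
\[
\nu(q,q'):=\int_{\{q<\rho<q'\}}r,\qquad \omega(q,q'):=\sup_{q\leq t\leq q'}\,\sup_{[0,b]}|h_q-h_t| .
\]
Then $\omega$ is finite by Lemma \ref{L:bounds}, and $\|s\|_1\leq\nu\omega$.

Split $g$ into the solutions of \eqref{lin} with data $(f,0)$ and $(0,s)$. Recall that $h_q-h_{q'}=\cH_qg+f$, and that $V_{q'}$ is increasing with $V_{q'}(x)\geq x$. Parts (i) and (iii) of Lemma \ref{L:lin} give constants $k_1,k_2>0$, independent of $q,q'\in I$, such that for $x\in[0,b]$
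\begin{equation}\label{two}
k_1x(q'-q)-k_2\nu\omega\;\leq\;h_q(x)-h_{q'}(x)\;\leq\;k_2(q'-q)+k_2\nu\omega .
\end{equation}
Both $\nu$ and $\omega$ are nondecreasing in $q'$. Applying \eqref{two} with each $t\in(q,q']$ in place of $q'$, we get $\omega\leq k_2(q'-q)+k_2\nu\omega$. Thus, whenever $k_2\nu\leq1/2$,
\begin{equation}\label{dini}
\omega\leq2k_2(q'-q),\qquad h_q(x)-h_{q'}(x)\geq(q'-q)\big(k_1x-2k_2^2\nu\big).
\end{equation}
The inequalities defining $\nu$ are strict. So $\nu(q,q')\to0$ when either argument is fixed and the other tends to it. The first bound in \eqref{dini} now gives continuity in $q$, uniformly on $[0,b]$. The second shows that, for $x>0$, we have $h_{q'}(x)<h_q(x)$ for all $q'$ slightly larger than $q$. A continuous function with this property attains its minimum over any compact interval only at the right endpoint. Hence it is strictly decreasing.

(ii) Suppose that $p$ solves \eqref{E} and that $p\geq h_{q_0}$ off $B$. By (i), for $q\geq q_0$ we have $h_q>p$ on $\{\rho>q\}$ and $h_q\leq p$ elsewhere. So $V_q$ solves \eqref{hjb} with $r=1/p$, and $V_q=V[q,1/p]$. By \eqref{sign}, $\{\rho_p>q\}=\{\rho>q\}$, so $p$ generates $\rho$.

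Conversely, suppose that $p$ generates $\rho$. Then $V[q,1/p]$ has slope $1$ off $\{\rho>q\}$, so it equals $V_q$ by uniqueness. Both conditions now follow from \eqref{sign}. \qed

\medskip

\textit{Proof of Corollary \ref{C:smooth}.}
The condition is necessary because $v\in C^1$. For the converse, put $\rho=\beta^{-1}$. In this proof let $V_q$ be the value of $\pi_{\beta(q)}$ at rate $q$, and let $h_q=\cH_qV_q$. By \eqref{band}, the condition says that $p(x)=h_{\rho(x)}(x)$ for all $x>0$.

We have $0\leq V_q(x)\leq x+M/q$. With $m(x)=(x-\beta(q))^+$, the function $V_q-m$ solves \eqref{lin} with $f=Jm$ and $s=0$. So $V_q$ is nondecreasing by Lemma \ref{L:lin}(iii). The proof of (i) therefore applies on any compact interval of rates, with the positive parts removed and with $0$ in place of $k_1x$. It shows that $q\mapsto h_q(x)$ is continuous with nonpositive upper right Dini derivative, and hence nonincreasing. Thus $h_q\geq p$ below $\beta(q)$ and $h_q\leq p$ above it. So $V_q$ solves \eqref{hjb} with $r=1/p$, and $V_q=v$. \qed

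\subsection{Proof of Theorems \ref{T:range} and \ref{T:family}}

Here $B=(0,b)$. Write $r=1/p$ and $T(x)=\int_0^xr$. By Lemma \ref{L:bounds}(i),
\begin{equation}\label{Phi}
\Phi[p](x)=M-\rho(x)\,V\big[\rho(x),r\I_{(0,x)}\big](x)\leq M-x\rho(x),\qquad 0<x\leq b .
\end{equation}
By Lemma \ref{L:comp}(ii), $\Phi[p]$ is nondecreasing in $p$.

\medskip

\textit{Step 1. Solutions near zero.}
Let $p$ be a solution, and put $p(b):=\Phi[p](b)$. By Theorem \ref{T:verif}(i), $p$ is continuous on $(0,b]$, and $rh_{\rho(x)}>1$ on $(0,x)$. Lemma \ref{L:bounds} gives
\begin{equation}\label{sandwich}
Me^{-(\lambda+\rho(x))T(x)}\leq p(x)\leq Me^{-\rho(x)T(x)} .
\end{equation}
If $p$ comes from a cost function, then $T(x)\sim x/p(0)$ at zero, and \eqref{sandwich} yields \eqref{kappa}. This proves Theorem \ref{T:range}(i).

From now on assume that $x\rho(x)\to\kappa\in(0,\infty)$ as $x\downarrow0$. By \eqref{kappa}, this holds in the setting of Theorem \ref{T:family}. Then $0<\kappa_1\leq x\rho(x)\leq\kappa_2$ on $(0,b]$. Choose $z_1$ so that $e^{\kappa_1z}/M>z$ for all $z\geq z_1$. The function $z(x):=T(x)/x$ satisfies
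\[
xz'=r-z\geq e^{\kappa_1z}/M-z .
\]
Once $z$ is above $z_1$, it therefore keeps increasing. If $T(b)\leq\tau$, it follows that
\begin{equation}\label{apriori}
z(x)\leq\bar z:=\max\{z_1,\tau/b\},\qquad Me^{-\lambda\tau-\kappa_2\bar z}\leq p(x)\leq M .
\end{equation}

Since $z$ is bounded, \eqref{sandwich} gives $xz'=G(z)+o(1)$ as $x\downarrow0$, where $G(z)=e^{\kappa z}/M-z$. Near the origin, $z$ can cross a given level with $G\neq0$ in one direction only. As $G$ has at most two zeros, $z(0+)$ exists. This limit is a zero of $G$, because $\int_0dx/x$ diverges. Hence $r=z+xz'\to z(0+)>0$, and $p(0+)\in\{p_-,p_+\}$. By Remark \ref{R:extend} and Theorem \ref{T:verif}(ii), $\cP(\beta)$ is exactly the set of solutions.

\medskip

\textit{Step 2. Distinct solutions are strictly ordered.}
Let $p\neq\hat p$ be solutions, and mark with a hat the objects belonging to $\hat p$. Put
\[
d:=r-\hat r,\qquad S(x):=\int_0^xd,\qquad A(x):=\int_0^x|d| .
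\]
The function $d$ is continuous on $[0,b]$. By Lemma \ref{L:cont}, with $c$ below both solutions, $d$ cannot vanish on an interval $(0,x)$. So $A>0$ on $(0,b]$.

Fix $x\in(0,b]$ and $q=\rho(x)$. Then $g=V_q-\hat V_q$ solves \eqref{lin} with
\begin{equation}\label{diff}
a=r\I_{(0,x)},\qquad f=0,\qquad s=d\,\hat h_q\I_{(0,x)},
\end{equation}
and $\hat h_q>0$ on $(0,x)$. By \eqref{Phi},
\begin{equation}\label{dg}
d(x)=q\,r(x)\hat r(x)\,g(x).
\end{equation}
If $d>0$ on $(0,x)$, then $d(x)>0$ by Lemma \ref{L:lin}(ii). So a strict sign of $d$ near zero extends to $(0,b]$. Such a sign is clear if $p(0)\neq\hat p(0)$.

Suppose that $p(0)=\hat p(0)$, and put $\alpha:=\log(M/p(0))=\kappa/p(0)$. Let $x\downarrow0$, so that $q\to\infty$ and $qT(x)\to\alpha$. Uniformly in $y\leq x$, we have $q(T(y)-\hat T(y))\to0$. By Lemma \ref{L:bounds}(i)--(iii), we also have $\hat h_q(y)=Me^{-q\hat T(y)}+o(1)$ uniformly. Hence
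\[
K(y,x)\hat h_q(y)\to Me^{-\alpha}=p(0)\qquad\text{uniformly in }y\leq x .
\]
By \eqref{mass} and Lemma \ref{L:lin}(i), the term with $Jg$ in \eqref{rep} is at most $\lambda\|s\|_1/q=o(1)A(x)$ in absolute value. So \eqref{dg} becomes
\begin{equation}\label{cordial}
x\,d(x)=\alpha S(x)+o(1)A(x).
\end{equation}

Fix $\delta\in(0,1/4)$, and choose $x_0$ so that $|xd-\alpha S|\leq\delta A$ on $(0,x_0]$. Suppose that $\alpha|S|\leq2\delta A$ on some interval $(0,x_1]$ with $x_1\leq x_0$. Then $xA'\leq3\delta A$ there, so $A(x)\geq A(x_1)(x/x_1)^{3\delta}$. This contradicts $A(x)=O(x)$.

After exchanging $p$ and $\hat p$ if necessary, there are thus points $x_n\downarrow0$ at which $\alpha S>2\delta A$. Wherever this inequality holds in $(0,x_0]$, we have $d>0$ and
\[
(S/A)'=d\,(A-S)/A^2\geq0 .
\]
So the inequality persists on $[x_n,x_0]$. Therefore $d>0$ on $(0,x_0]$, and hence on $(0,b]$.

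Now $S=A$, and \eqref{cordial} reads $xA'=(\alpha+o(1))A$. Integrating, we obtain
\begin{equation}\label{power}
d(x)=x^{\alpha-1+o(1)} .
\end{equation}
Since $d$ is bounded, $\alpha\geq1$. Thus two distinct solutions cannot share a value $p(0)>M/e$.

\medskip

\textit{Step 3. Construction of solutions.}
Let $\underline p$ be a subsolution and let $\tau\geq\int_0^b1/\underline p$. Fix $\eps\in(0,b)$ and
\[
0<c<Me^{-(\lambda+\rho(\eps))\tau}.
\]
By \eqref{Phi}, $\rho(\eps)<M/\eps$. For $\theta\in[\rho(\eps),M/\eps)$ put $p^\theta(y)=M-\theta y$ on $(0,\eps)$. Extend $p^\theta$ to $(0,b)$ by Lemma \ref{L:cont} with $q_1=\rho(\eps)$. Its runway is continuous in $\theta$ and tends to infinity as $\theta\uparrow M/\eps$.

For $\theta=\rho(\eps)$, \eqref{Phi} gives $p^\theta\geq\underline p$ on $(0,\eps)$. Since $\Phi$ is monotone, the successive approximations started from $M$ stay above $\underline p$. So $p^{\rho(\eps)}\geq\underline p$ on $(0,b)$, and its runway is at most $\tau$. Consequently some $\theta$ gives runway exactly $\tau$. As $\Phi[p](x)$ depends only on $p$ on $(0,x)$, the same comparison shows that $p^{\rho(\eps)}$ dominates every subsolution on every interval $(0,b')$ with $b'\leq b$.

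We claim that the truncation in \eqref{trunc} is inactive whenever the runway of $p^\theta$ is at most $\tau$. The function $\Phi[p^\theta]$ is continuous on $[\eps,b]$ by Lemma \ref{L:comp}(iii). Suppose that $x$ is the first point of $[\eps,b]$ at which it is at most $c$.

Let $\tilde\rho$ equal $\theta$ on $(0,\eps)$, $\rho$ on $[\eps,x)$, and $\rho(x)$ on $[x,\infty)$. Both $V[\theta,0]$ and $V[\theta,\I_{(0,\eps)}/p^\theta]$ are the identity function, whose image under $\cH_\theta$ is $M-\theta y$. Hence $p^\theta$ solves \eqref{E} for $\tilde\rho$, with $\rho(x)$ in place of $q_0$. Theorem \ref{T:verif}(i) gives
\[
h\big[\rho(x),\I_{(0,x)}/p^\theta\big]\geq p^\theta\qquad\text{on }(0,x).
\]
(If $\theta=\rho(x)$, then $x=\eps$ and this is the equality just noted.) By Lemma \ref{L:bounds}(iii),
\[
\Phi[p^\theta](x)\geq Me^{-(\lambda+\rho(x))\tau}>c .
\]
This contradiction proves the claim.

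The same argument, applied at an arbitrary $x\in[\eps,b]$, shows that $p^\theta$ satisfies \eqref{sandwich} on $[\eps,b]$. Hence it satisfies \eqref{apriori} there, with constants independent of $\eps$. In particular $\int_0^\eps1/p^\theta\leq\bar z\eps$. On $[\eps,b]$ we can write
\[
p^\theta(x)=M-\rho(x)\Big(x-b+V\big[\rho(x),\I_{(0,x)}/p^\theta\big](b)\Big).
\]
By Lemma \ref{L:comp}(iii), these functions are equicontinuous on each compact subset of $(0,b]$ for small $\eps$. Along a sequence $\eps\downarrow0$ they converge locally uniformly, and their reciprocals converge in $L^1(0,b)$. By Lemma \ref{L:comp}(iii) again, the limit is a solution.

We use this limit twice. Choosing $\theta$ so that the runway is $\tau$, we get a solution with runway $\tau$. Choosing $\theta=\rho(\eps)$, we get a solution $\bar p$ which dominates all subsolutions on all intervals $(0,b')$.

\medskip

\textit{Step 4. Conclusion.}
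Steps 1 and 3 prove the equivalence in Theorem \ref{T:range}(ii). By Lemma \ref{L:comp}(i), a solution for a higher barrier curve restricts to a subsolution for $\beta$.

Next, the constant $M/e$ is a subsolution on any interval $(0,b')$ on which $(\lambda+\rho(x))x\leq M/e$. Indeed, let $h=h[\rho(x),(e/M)\I_{(0,x)}]$, so that $h(0)\geq M$. If $h$ first reached $M/e$ at some $y<x$, then Lemma \ref{L:bounds}(iii) would give $h(y)>M/e$. So $h(x)\geq M/e$. This completes the proof of Theorem \ref{T:range}.

In Theorem \ref{T:family}, let $\tau_*$ be the runway of $\bar p$. Parts (i) and (ii) follow from Step 2 and from Step 3 with $\underline p=\bar p$.

If $\kappa=M/e$, then $p_-=p_+$. If $\kappa<M/e$, then $M/e$ is a subsolution near zero, so $\bar p(0)=p_+>M/e$. By Step 2, every other solution then starts from $p_-$. Together with \eqref{power}, this gives (iii).

For (iv), strict monotonicity follows from \eqref{diff} and Lemma \ref{L:lin}(ii). By (ii) we have $\|1/p_\tau-1/p_{\tau'}\|_1=|\tau-\tau'|$, so continuity follows from Lemma \ref{L:comp}(iii). Finally, at rate $q_0$,
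\[
0<M-q_0v(b)=p_\tau(b)\leq Me^{-q_0\tau}
\]
by \eqref{Phi} and \eqref{sandwich}. \qed

\subsection{Proof of Theorem \ref{T:general} and of Corollary \ref{C:all}}

\begin{lemma}\label{L:mono}
Let $p$ be a cost function such that $p(x)+\ell x$ is nondecreasing on $[0,\delta)$, where $\ell\geq0$ and $0<\delta\leq\infty$. Let $0<x_1<x_2$ and $q=\rho_p(x_2)$. If $q>\ell$ and $M(\lambda+q)/q^2\leq\delta$, then $\rho_p(x_1)>\rho_p(x_2)$.
\end{lemma}

\begin{proof}
Let $V=V[q,1/p]$ and $h=\cH_qV$. Then $h\in C^1$, and $h(x_2)=p(x_2)$ by \eqref{sign}. Suppose that $h(x_1)\leq p(x_1)$. By \eqref{hup}, $h/p$ attains its maximum $w\geq1$ over $[x_1,\infty)$, and the largest maximizer $y$ lies in $(x_1,\delta)$. We have $V'\leq w$ on $[y,\infty)$ and $V'(y)=w$. Hence
\[
h'(y)=JV'(y)-(\lambda+q)w\leq-qw .
\]
On the other hand, for $x\in(x_1,y)$,
\[
h(y)-h(x)\geq w\big(p(y)-p(x)\big)\geq-\ell w(y-x).
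\]
So $h'(y)\geq-\ell w$, which contradicts $q>\ell$.
\end{proof}

\textit{Proof of Theorem \ref{T:general}.}
(i) For large $q$ we have $M-qx\leq p(x)$ for all $x\geq0$. Then $V[q,1/p]$ is the identity function, and $\rho_p\leq q$. So $\rho$ is bounded. Any two cost functions are bounded below on $B$ by some $c>0$. If both generate $\rho$, they agree on $B$ by Theorem \ref{T:verif}(ii) and Lemma \ref{L:cont} with $B_1=\emptyset$.

(ii) Since $h[q,1/p](0)\geq M>p(0)$ for every $q$, we have $\rho_p(0+)=\infty$. By Lemma \ref{L:mono}, for large $q_1$ the set $B_1=\{\rho>q_1\}$ is an interval $(0,b_1)$ on which $\rho$ is strictly decreasing. So $\max\{\rho,q_1\}$ is the rule of a barrier curve. Theorem \ref{T:family} provides the family $(p_\tau)_{\tau\geq\tau_*}$ on $(0,b_1)$.

Every $\hat p\in\cP(\rho)$ restricts to some $p_\tau$, and $\tau$ determines $\hat p$ by Lemma \ref{L:cont}. It remains to show that the set of such $\tau$ is relatively open. Let $\hat p\geq2c>0$ on $B$, and extend $p_{\tau'}$ to $B$ by \eqref{trunc}. On $B\setminus B_1$ this extension differs from $\hat p$ by at most $k|\tau-\tau'|$. For $\tau'\geq\tau_*$ close to $\tau$ it exceeds $c$ there, and so it solves \eqref{E}. By Remark \ref{R:extend} it belongs to $\cP(\rho)$.

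(iii) Suppose that two $C^\infty$ functions agree at zero. Their difference is either $O(x^n)$ for all $n$, or asymptotic to a nonzero multiple of $x^n$ for an integer $n\geq1$. For distinct elements of $\cP(\rho)$, both cases are excluded by Theorem \ref{T:family}(iii). Since the value at zero is $p_-$ or $p_+$, the claim follows. \qed

\medskip

\textit{Proof of Corollary \ref{C:all}.}
As above, $\rho_p(0+)=\infty$. By Lemma \ref{L:mono} with $\ell=0$ and $\delta=\infty$, the set $\{\rho_p>0\}$ is an interval $(0,\bar b)$ on which $\rho_p$ is strictly decreasing. Suppose that $\bar b<\infty$. Then $V[q,1/p]=V[q,\I_{(0,\bar b)}/p]$ for all $q$. Parts (i) and (iv) of Lemma \ref{L:bounds} give $h[q,1/p](\bar b)\to M>p(\bar b)$ as $q\downarrow0$. This contradicts $\rho_p(\bar b)=0$. So $\rho_p$ is a decreasing bijection of $(0,\infty)$.

Fix $b>0$. For $b'>b$, apply Theorem \ref{T:family} on $(0,b)$ and on $(0,b')$. Restriction from the longer interval to the shorter is injective, and continuous in terms of the runways. It maps the largest solution to the largest solution, since both start from $p_+>M/e$. It also maps $p$ to $p$, which is not the largest solution because $p(0)<M/e$.

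Hence every solution on $(0,b)$ between $p$ and the largest one extends uniquely to $(0,b')$. Letting $b'\to\infty$ gives a cost function on $[0,\infty)$. It satisfies $\hat p(x)=\hat h_{\rho_p(x)}(x)$ for all $x>0$, so Theorem \ref{T:verif} shows that $\rho_{\hat p}=\rho_p$. By Theorem \ref{T:family}(iii), only one cost function with this rate of return starts from $p_+$, and all others start from $p_-$. \qed

\subsection{Proof of Theorem \ref{T:any}}

Let $\kappa=\lim_{x\downarrow0}x\rho(x)$. Then $\kappa\leq M/4<(M/2)\log2<M/e$, so $M/2<p_+<M$. For large $q_1$, the set $\{\rho>q_1\}$ is an interval $(0,b_1)$ on which $\rho$ is strictly decreasing and $(\lambda+\rho(x))x\leq M/e$. Theorems \ref{T:range} and \ref{T:family} give a solution $p$ on $(0,b_1)$ with $p(0)=p_+$. After increasing $q_1$, we may assume that $p\geq M/2$ there.

Extend $p$ to $B$ by Lemma \ref{L:cont} with $c=M/2$. Parts (i) and (iv) of Lemma \ref{L:bounds} give
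\[
\Phi[p](x)\geq M-2x\rho(x)e^{2\lambda b/M}\geq M/2\qquad\text{for }x\in B .
\]
So $p$ solves \eqref{E}, and Remark \ref{R:extend} with $c=M/2$ completes the proof. \qed

\end{document}
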